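\documentclass[journal,a4paper]{IEEEtran}

\usepackage{amsmath,amssymb}
\usepackage{cite}

\newcommand{\dd}{\textnormal{d}}
\newcommand{\kT}{k_BT}

\begin{document}

\title{Minimum Joule Losses in Open-Loop Writing of Passive Markovian Memristive Devices:\\ A Sharp Landauer-Type Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
This theoretical work determines how small the Joule losses of memristive writing can be when both the driving protocol and the device are optimized. We consider devices that obey a finite-state master equation with local detailed balance at temperature $T$. They hold an unknown value, described by the equilibrium distribution, and are driven by a voltage prescribed in advance. Such a device is a passive memristive device if its mean current never opposes the voltage in any internal state. We prove that, over all these passive devices and all protocols of any duration, the infimum of the mean Joule heat needed to overwrite a symmetric bit tends to approximately $1.5085\,\kT$ as the error probability tends to zero. The constant is expressed through the exponential integral and is about $2.18$ times the Landauer value. We also find the sharp bound for multilevel cells, finite error, and devices that return a limited amount of energy to the source. Landauer's value is approached only when the returned energy diverges. For symmetric two-state passive devices the limit is approximately $1.780\,\kT$. For a symmetric bit with resistance ratio at most $K$ and error $\varepsilon\le1/4$, the least heat has order $\kT[1+K^{-1}\ln(1/\varepsilon)]$.
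\end{abstract}

\section{Introduction} \label{sec:Intro}

Joule losses in memristive switching can be reduced by changing the waveform or by changing the device. Slipko and Pershin~\cite{SP} took the first route. For a voltage-controlled memristive device~\cite{ChuaKang},
\begin{equation}
I=\frac{V}{R_M(x,V)},\qquad \dot x=f(x,V), \label{eq:chua}
\end{equation}
with internal state $x$ and memristance $R_M$, they used optimal control to minimize the Joule heat $\int V^2R_M^{-1}\dd t$. Later work treated general first-order devices~\cite{SACP}, fractional dynamics~\cite{frac}, and programming through attractors~\cite{attr}. Each of these optima depends on the model, and some can be made arbitrarily small. For instance, the losses of an ideal memristor are inversely proportional to the switching time~\cite{SP}.

Here we ask what remains when the device is optimized too. Landauer's principle gives the lower bound $\kT\ln2$ for overwriting an unknown bit~\cite{Landauer}, and it has been used to criticize ideal memristor models~\cite{Meuffels,DP}. However, a passive memristive device has a further property: it absorbs power in \emph{every} internal state. We show that this property raises the bound, and we find by exactly how much.

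To pose the problem, the state equation must include thermal fluctuations. We use a master equation, as in probabilistic memristor models~\cite{Dowling}, and impose local detailed balance, as in the stochastic thermodynamics of circuits~\cite{Freitas}. A \emph{device} has a finite set $X$ of states, a zero-voltage equilibrium distribution $\pi_x>0$, and finitely many \emph{channels}. A channel $c:x\to x'$ passes a charge $q_c$ through the source when traversed forward, and $-q_c$ when traversed backward. Its rates $k_c^\pm(V)\ge0$ are continuous functions that satisfy
\begin{equation}
\pi_xk_c^+(V)=\pi_{x'}k_c^-(V)\,e^{a_c},\qquad a_c=\frac{q_cV}{\kT}, \label{eq:ldb}
\end{equation}
and are otherwise arbitrary. Several channels may join the same states. Channels with $x'=x$ describe conduction that leaves the state unchanged.

Let $p_x(t)$ be the occupation probabilities, and put
\begin{equation}
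r_x=p_x/\pi_x,\qquad \kappa_c=\pi_{x'}k_c^- .
\end{equation}
The channel $c$ carries the forward probability flux $\kappa_cr_xe^{a_c}$ and the backward flux $\kappa_cr_{x'}$. The master equation equates $\dot p_x$ to the net flux into $x$. The mean current in state $x$ is
\begin{equation}
I(x,V)=\sum_{c:\,x\to\cdot}q_ck_c^+(V)-\sum_{c:\,\cdot\to x}q_ck_c^-(V),
\end{equation}
and the mean absorbed power, in units of $\kT$, is $w_x=VI(x,V)/\kT$. We call the device a \emph{passive memristive device}, or simply \emph{passive}, if $w_x\ge0$ for all $x$ and $V$. Equivalently, its mean current obeys Ohm's law in Eq.~(\ref{eq:chua}) with $0<R_M\le\infty$. Fluctuations of the current may have either sign.

A \emph{protocol} is a bounded, piecewise continuous voltage $V(t)$, $0\le t\le t_f$, chosen in advance. From now on, energies are measured in units of $\kT$. We define
\begin{equation}
W_\pm=\int\limits_0^{t_f}\sum_xp_x(w_x)_\pm\,\dd t,\qquad Q=W_+-W_-, \label{eq:Q}
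\end{equation}
where $(w)_\pm=\max\{\pm w,0\}$. Thus $Q$ is the net energy taken from the source, and $W_-$ is the energy returned by the states that generate power. For a passive device $W_-=0$, and $Q$ is the mean of the Joule heat functional of~\cite{SP}.

The task is to overwrite unknown data. The value to be written corresponds to a set $S\subset X$ with $\pi(S)=\alpha\in(0,1)$. The device starts from $p(0)=\pi$, and the \emph{error} is the probability of finishing outside $S$. For a cell with $M$ equally weighted logical levels, $\alpha=1/M$, and $\pi$ describes a uniformly random stored value with equilibrium inside each level. A \emph{symmetric bit} has $\alpha=1/2$. Since the rates are bounded along a protocol, $p_x(t)>0$ at all times.

Within this model, we solve the following problems:
\begin{itemize}
\item minimization of $Q$ over all devices and protocols, given $\alpha$, the error, and a bound on $W_-$ (Theorem 2);
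\item evaluation of the infimum for passive devices at vanishing error, which is about $1.5085$ for a symmetric bit, against $\ln2\approx0.6931$ (Theorem 3);
\item minimization over symmetric passive devices with two states (Theorem 4);
\item minimization, up to constant factors, over passive symmetric bits with a bounded resistance ratio (Theorem 5).
\end{itemize}
The main tool is a family of second laws in which the power absorbed in each state has its own weight (Theorem 1).

Other restrictions are known to raise Landauer's bound. They include finite duration~\cite{Proesmans,Zhen}, time-symmetric control~\cite{Wimsatt}, and constraints of symmetry or modularity~\cite{KW}. Optimal erasure has also been computed numerically for specific transistor memories~\cite{ChenLimmer}. The gap found here needs no restriction on the duration, the waveform, or the connections between states. Our second laws use convex functionals of $p/\pi$, which are familiar from Markovian $H$-theorems~\cite{Morimoto}, the mixing order~\cite{Ruch}, and the second laws of~\cite{Brandao}. To our knowledge, their relation to state-resolved power and the resulting sharp bounds are new.

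The rest of the paper has two main parts. Sec.~\ref{sec:2} places no constraint on the number of states or on the resistance ratio. The general solution is derived in Subsec.~\ref{sec:2A} and evaluated in Subsec.~\ref{sec:2B}. Sec.~\ref{sec:3} imposes these two constraints in turn. Each theorem is stated after the argument that proves it. We end by discussing the scope of the results.

\section{Optimization over all devices} \label{sec:2}

\subsection{General solution} \label{sec:2A}

\subsubsection{Weighted second laws} \label{sec:2A1}

Let $\theta:(0,\infty)\to[0,\infty)$ be continuous, nonincreasing, and piecewise $C^1$ with finitely many break points. Define
\begin{equation}
\eta=-\rho\,\theta'(\rho),\qquad g=\big(\sqrt\theta+\sqrt\eta\big)^2, \label{eq:g}
\end{equation}
and let $\Phi$ be a second antiderivative of $g(\rho)/\rho$. Then $\Phi$ is convex, and
\begin{equation}
\theta-\eta-g=-2\sqrt{\eta g}. \label{eq:square}
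\end{equation}
We compare the time derivative of $\sum_x\pi_x\Phi(r_x)$ with the weighted power $\sum_xp_x\theta(r_x)w_x$.

Both quantities are sums over channels. Take one channel $x\to x'$, and write $r=r_x$, $\tilde r=r_{x'}$, $a=a_c$, and $j=re^a-\tilde r$. Up to the common factor $\kappa_c$, its two contributions are the two sides of
\begin{equation}
j\left[\Phi'(\tilde r)-\Phi'(r)\right]\le a\left[re^a\theta(r)-\tilde r\,\theta(\tilde r)\right]. \label{eq:edge}
\end{equation}
This also covers $x'=x$. We claim that inequality~(\ref{eq:edge}) holds for all $r,\tilde r>0$ and all real $a$.

For $0\le\tau\le1$, put
\begin{equation}
z(\tau)=(1-\tau)re^a+\tau\tilde r,\qquad \rho(\tau)=z(\tau)e^{-a(1-\tau)}.
\end{equation}
Then $z>0$, $\dd z/\dd\tau=-j$, $\rho(0)=r$, and $\rho(1)=\tilde r$. With $b=j/z$, we have $\dd\ln\rho/\dd\tau=a-b$. The claim is that $H(1)\le H(0)$ for
\begin{equation}
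H(\tau)=az\,\theta(\rho)+j\,\Phi'(\rho).
\end{equation}
If $\rho(\tau)$ is constant, then $b=a$ and $H'=-a^2z\theta\le0$. Otherwise the analytic function $\rho(\tau)$ meets the break points finitely many times. At all other $\tau$, Eq.~(\ref{eq:square}) gives
\begin{align}
H'&=-aj\theta+(a-b)(jg-az\eta)\nonumber\\
&=-z\left[\eta a^2+(\theta-\eta-g)ab+gb^2\right]\nonumber\\
&=-z\left(a\sqrt\eta-b\sqrt g\right)^2\le0.
\end{align}
This proves the claim. Summing over the channels yields our first result.

\textbf{Theorem 1.} \textit{Let $\theta$ and $\Phi$ be as above. For every device obeying Eq.~(\ref{eq:ldb}), passive or not, and every protocol,}
\begin{equation}
\frac{\dd}{\dd t}\sum_x\pi_x\Phi(r_x)\le\sum_xp_x\,\theta(r_x)\,w_x . \label{eq:law}
\end{equation}

For $\theta=1$ we may take $\Phi=\rho\ln\rho$. Eq.~(\ref{eq:law}) is then the usual second law, from which Landauer's bound follows~\cite{EV}. For a passive device, any weight $\theta\le1$ keeps the right-hand side below the Joule power. Yet a decreasing weight can make $g$ larger than one. This is the source of the improvement.

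\subsubsection{The profile equation} \label{sec:2A2}

Fix an error level $0\le\varepsilon<1-\alpha$, and set
\begin{equation}
r_-=\frac{\varepsilon}{1-\alpha}<1<r_+=\frac{1-\varepsilon}{\alpha}.
\end{equation}
The task is encoded in the tent function
\begin{equation}
m(\rho)=\begin{cases}(1-\alpha)\rho-\varepsilon,& r_-\le\rho\le1,\\
1-\varepsilon-\alpha\rho,&1\le\rho\le r_+,\end{cases} \label{eq:m}
\end{equation}
extended by zero. For $Y\ge0$, consider the problem
\begin{equation}
\rho\,\frac{\dd y}{\dd\rho}=-\frac{my}{y-m},\qquad y(r_+)=Y, \label{eq:ode}
\end{equation}
with $y>m$ on $(r_-,r_+)$.

\textbf{Lemma 1.} \textit{Problem~(\ref{eq:ode}) has a unique solution $y_Y$ continuous on $[r_-,r_+]$. It is decreasing, and $y_0\le y_Y\le y_0+Y$.}

\textit{Proof.} The function $my/(y-m)$ decreases in $y$ for $y>m$. Hence the distance between two solutions cannot grow as $\rho$ decreases, which gives uniqueness. Monotonicity is clear from the equation.

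For existence at $Y=0$, we use the exponential integral $E_1$ and put
\begin{equation}
h(s)=e^sE_1(s)=\int\limits_0^\infty\frac{e^{-u}}{s+u}\,\dd u,\qquad s>0.
\end{equation}
We have $h'=h-1/s$. The integral shows that $sh(s)$ increases from $0$ to $1$ with a positive derivative, which equals $h+sh-1$. On $[1,r_+)$, define
\begin{equation}
\rho=r_+\,sh(s),\qquad y_0=(1-\varepsilon)h(s). \label{eq:param}
\end{equation}
Then $m=(1-\varepsilon)(1-sh)$ and $y_0-m=(1-\varepsilon)(sh)'>0$. Therefore
\begin{equation*}
\rho\,\frac{\dd y_0}{\dd\rho}=(1-\varepsilon)\frac{h\,(sh-1)}{(sh)'}=-\frac{my_0}{y_0-m},
\end{equation*}
and $y_0\to0$ as $\rho\to r_+$.

As $\rho$ decreases below $1$, the solution increases while $m$ decreases. Thus $m/y_0\le m(1)/y_0(1)<1$. Since $m/\rho\le1$, the derivative of $y_0$ stays bounded. The solution therefore extends continuously to $r_-$, even when $r_-=0$.

For $Y>0$, the equation is regular at $r_+$. Its local solution cannot cross $y_0$ and stays below $y_0+Y$, so it extends to $r_-$ as well. \hfill$\square$

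We write $y=y_Y$ and define
\begin{equation}
\Lambda(\alpha,\varepsilon,Y)=y(r_-)-Y. \label{eq:Lambda}
\end{equation}

\subsubsection{Lower bound on the losses} \label{sec:2A3}

Consider any device and protocol with error at most $\varepsilon$. Since $\sum_x\pi_xr_x=1$, Taylor's formula at $\rho=1$ gives, at time $t_f$,
\begin{equation*}
\sum_x\pi_x\Phi(r_x)-\Phi(1)=\int\limits_0^\infty\mu(\rho)\Phi''(\rho)\,\dd\rho .
\end{equation*}
Here $\mu=\sum_x\pi_x(\rho-r_x)_+$ for $\rho<1$, and $\mu=\sum_x\pi_x(r_x-\rho)_+$ for $\rho>1$. Keeping only the terms $x\notin S$ in the first sum gives $\mu\ge(1-\alpha)\rho-\varepsilon$. Keeping only $x\in S$ in the second gives $\mu\ge1-\varepsilon-\alpha\rho$. As $\mu\ge0$, we conclude that $\mu\ge m$. Initially all $r_x=1$, so Theorem 1 implies
\begin{equation}
\int\limits_{r_-}^{r_+}mg\,\frac{\dd\rho}{\rho}\le\int\limits_0^{t_f}\sum_xp_x\theta(r_x)w_x\,\dd t . \label{eq:int}
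\end{equation}

Now assume $W_-\le Y$, and fix $r_-<\rho_L<\rho_R<r_+$. We choose the continuous weight that equals $1$ for $\rho\le\rho_L$, solves
\begin{equation}
-\rho\,\theta'=\theta\,\frac{m^2}{(y-m)^2}
\end{equation}
on $[\rho_L,\rho_R]$, and equals a constant $\theta_R\in(0,1]$ for $\rho\ge\rho_R$. On $(\rho_L,\rho_R)$, Eq.~(\ref{eq:g}) gives $g=\theta y^2/(y-m)^2$. Eq.~(\ref{eq:ode}) then gives
\begin{equation}
-\rho\,(\theta y)'=\frac{\theta ym^2}{(y-m)^2}+\frac{\theta ym}{y-m}=mg .
\end{equation}

The left-hand side of Eq.~(\ref{eq:int}) is thus at least $y(\rho_L)-\theta_Ry(\rho_R)$. Since $\theta_R\le\theta\le1$, the right-hand side is at most
\begin{equation*}
W_+-\theta_RW_-=Q+(1-\theta_R)W_- .
\end{equation*}
Using $W_-\le Y\le y(\rho_R)$, we find $Q\ge y(\rho_L)-y(\rho_R)$. Letting $\rho_L\to r_-$ and $\rho_R\to r_+$, we obtain
\begin{equation}
Q\ge\Lambda(\alpha,\varepsilon,Y). \label{eq:lower}
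\end{equation}

\subsubsection{Realization of prescribed fluxes} \label{sec:2A4}

To show that Eq.~(\ref{eq:lower}) is sharp, it is convenient to design the probability fluxes first and the device afterwards.

A \emph{schedule} is a finite collection of links $x\to x'$, each with its own functions $a(t)$ and $\kappa(t)\ge0$. These functions are piecewise continuous, with finitely many jumps and finite one-sided limits. A link contributes to the master equation and to the powers $w_x$ exactly as a channel with these values of $a_c$ and $\kappa_c$.

Suppose that positive probabilities $p(t)$ are prescribed, together with net link fluxes that produce them. For a link with net flux $J>0$, put $L=\ln(r_{x'}/r_x)$. Any $a>L$ realizes this flux, with $\kappa=J/(r_xe^a-r_{x'})$. The link then contributes
\begin{equation}
\frac{aJ}{1-e^{L-a}}\ \textnormal{ to }p_xw_x,\qquad -\frac{aJ}{e^{a-L}-1}\ \textnormal{ to }p_{x'}w_{x'} . \label{eq:link}
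\end{equation}
Unused links have $\kappa=a=0$. Provided that these choices form a schedule, the prescribed $p(t)$ is the unique solution of its master equation.

\textbf{Lemma 2.} \textit{(a) For any schedule, there is a device with a staircase protocol for which $p_x(t)$ and $w_x(t)$ are uniformly as close as desired to those of the schedule, apart from finitely many instants. All rates of this device vanish near $V=0$.}

\textit{(b) In any device, a continuous function $d_x(V)\ge0$ that vanishes near $V=0$ can be added to each $w_x(V)$ without changing the master equation.}

\textit{Proof.} (a) Approximate all $a(t)$ and $\kappa(t)$ uniformly by step functions on a common partition. The rates and powers converge uniformly, and so do the solutions of the master equation.

Assign distinct voltages $V_\nu>0$ to the intervals of the partition. Choose continuous functions $\chi_\nu\ge0$ with $\chi_\nu(V_\nu)=1$ and disjoint compact supports in $(0,\infty)$. For each link, with values $(a,\kappa)$ on interval $\nu$, introduce a channel with
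\begin{equation*}
q_c=\kT a/V_\nu,\qquad \pi_{x'}k_c^-(V)=\kappa\,\chi_\nu(V),
\end{equation*}
and with $k_c^+$ given by Eq.~(\ref{eq:ldb}). Applying $V_\nu$ on interval $\nu$ reproduces the step schedule.

(b) A channel $x\to x$ with nonzero charge adds $a_c(e^{a_c}-1)k_c^-$ to $w_x$. The factor $a_c(e^{a_c}-1)$ is positive for $V\ne0$, so a continuous $k_c^-\ge0$ makes this term equal to $d_x$. \hfill$\square$

\subsubsection{An asymptotically optimal cascade} \label{sec:2A5}

The construction resembles a separation cascade~\cite{Cohen}. Probability is passed along a chain of states with increasing $r_x$. Only the first state of the chain will absorb power.

Fix integers $n\ge2$ and $N\ge1$. Take states $u_1,\dots,u_N$ outside $S$, each of equilibrium weight $(1-\alpha)/N$, and states $v_1,\dots,v_N$ in $S$, each of weight $\alpha/N$. The unit of time is arbitrary. For $0\le t\le t_f=N+n-2$, prescribe
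\begin{gather}
\sigma_l(t)=\min\left\{1-\frac1n,\ \frac{(t-l+1)_+}{n}\right\},\\
r_{u_l}=1-(1-r_-)\sigma_l,\qquad r_{v_l}=1+(r_+-1)\sigma_l .
\end{gather}
Write $m_1=m(1)=1-\alpha-\varepsilon$. Call the pair $l$ \emph{active} when $0<\sigma_l<1-1/n$. While the pair is active, $u_l$ loses and $v_l$ gains probability at the rate $m_1/(nN)$. The initial distribution is $\pi$, and the final error is $\varepsilon+m_1/n$.

At a noninteger time there are $k\ge1$ active pairs. Order their $2k$ states by their ratios, $\rho_1<\dots<\rho_{2k}$, and link each state to the next. The prescribed motion requires link $i$ to carry the net flux $J_i/N$, where
\begin{equation}
J_i=\frac{m_1}{n}\min\{i,\,2k-i\},\qquad 1\le i\le2k-1 .
\end{equation}
At both states of pair $l$, we have $m=m_1(1-\sigma_l)$. The active values of $\sigma_l$ are spaced by $1/n$, so the $i$th largest is at most $1-i/n$. Hence $m(\rho_i)\ge(m_1/n)\min\{i,2k+1-i\}$. By the concavity of $m$ on $[r_-,r_+]$,
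\begin{equation}
J_i\le m(\rho)<y(\rho)\quad\textnormal{for }\rho_i\le\rho\le\rho_{i+1}. \label{eq:flux}
\end{equation}

Next we choose the affinities $a_i$. The function $\Gamma(Z)=Z/J_i-\ln Z$ increases for $Z>J_i$. On $[\rho_i,\rho_{i+1}]$, Eqs.~(\ref{eq:ode}) and (\ref{eq:flux}) and $y'<0$ give
\begin{equation*}
\frac{\dd\Gamma(y)}{\dd\ln\rho}=\left(\frac1{J_i}-\frac1y\right)\rho y'\le\left(\frac1m-\frac1y\right)\rho y'=-1 .
\end{equation*}
Put $L_i=\ln(\rho_{i+1}/\rho_i)>0$ and $B_i=y(\rho_{i+1})$. It follows that there is a unique $A_i$ with
\begin{equation}
\Gamma(A_i)-\Gamma(B_i)=L_i,\qquad B_i<A_i\le y(\rho_i). \label{eq:A}
\end{equation}
We take $a_i=(A_i-B_i)/J_i$, so that $a_i-L_i=\ln(A_i/B_i)>0$. By Eq.~(\ref{eq:link}), link $i$ contributes $A_i/N$ to $pw$ at its lower state and $-B_i/N$ at its upper state.

The first state therefore has $pw=A_1/N\le y(r_-)/N$. Each interior state has $pw=(A_{i+1}-B_i)/N\le0$, by Eq.~(\ref{eq:A}). The last state has $pw=-B_{2k-1}/N\le-Y/N$. Inactive states have $w=0$. Integrating over time, we find
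\begin{equation}
W_+\le\frac{N+n-2}{N}\,y(r_-),\qquad W_-\ge Y. \label{eq:W}
\end{equation}

One adjustment is needed. When a pair has just become active, $L_k$ is close to zero and the corresponding $\kappa$ is unbounded. We therefore use $a_i=L_i+1$ on all links during the first $\zeta$ of each unit time interval, keeping the same net fluxes.

For fixed $n$ and $N$, all ratios lie in a compact subset of $(r_-,r_+)$. The old and new powers are thus bounded independently of $\zeta$, and $W_\pm$ change by $O(\zeta)$. On the rest of each unit interval, the $L_i$ are bounded away from zero, so $a_i$ and $\kappa_i$ are continuous up to the endpoints. The result is a schedule, and Lemma 2(a) turns it into a device.

Finally, apply Lemma 2(b) with $d_x=\lambda(w_x)_-$, where $0\le\lambda\le1$. This leaves $W_+$ unchanged and multiplies $W_-$ by $1-\lambda$. For $Y=0$ take $\lambda=1$, which makes the device passive. For $Y>0$ choose $\lambda$ so that $W_-$ becomes $\min\{W_-,Y\}$.

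We choose $n$ large, then $N$ large, then $\zeta$ small, and then the approximation in Lemma 2(a) sufficiently close. The error and $Q$ then exceed $\varepsilon$ and $y(r_-)-Y$ by as little as we wish. Together with Eq.~(\ref{eq:lower}), this proves our main result.

\textbf{Theorem 2.} \textit{Let $0<\alpha<1$, $0\le\varepsilon<1-\alpha$, and $Y\ge0$. Consider finite-state devices obeying Eq.~(\ref{eq:ldb}), with $\pi(S)=\alpha$ and $p(0)=\pi$, driven by prescribed voltages.}

\textit{(i) If the error is at most $\varepsilon$ and $W_-\le Y$, then $Q\ge\Lambda(\alpha,\varepsilon,Y)$.}

\textit{(ii) For every $\delta>0$, some device and protocol have error at most $\varepsilon+\delta$, $W_-\le Y$, and $Q\le\Lambda(\alpha,\varepsilon,Y)+\delta$. If $Y=0$, the device can be chosen passive.}

The devices in part (ii) have a threshold and are nonvolatile, since no transitions occur near $V=0$. Small Ohmic conductances, different inside and outside $S$, make them readable at an arbitrarily small extra cost. For $\alpha=1/2$, a mirror copy of the channels at negative voltages writes the other logical value.

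\subsection{Explicit bounds} \label{sec:2B}

\subsubsection{Passive memristive devices} \label{sec:2B1}

Take $Y=0$ and $\varepsilon=0$, and let $s_\alpha$ be the unique positive root of
\begin{equation}
s\,e^sE_1(s)=\alpha . \label{eq:root}
\end{equation}
By Eq.~(\ref{eq:param}), $y(1)=\alpha/s_\alpha$. On $(0,1)$ we have $\rho m'=m$, and Eq.~(\ref{eq:ode}) has the first integral $\ln y+m/y$. Hence $y(0)=y(1)e^{m(1)/y(1)}$, that is,
\begin{equation}
\Lambda(\alpha,0,0)=\frac{\alpha}{s_\alpha}\exp\left(\frac{1-\alpha}{\alpha}\,s_\alpha\right). \label{eq:closed}
\end{equation}

For $\varepsilon>0$, let $Q_{min}(\alpha,\varepsilon)$ be the infimum of $Q$ over passive devices and protocols with error at most $\varepsilon$. Theorem 2 gives
\begin{equation}
\Lambda(\alpha,\varepsilon,0)\le Q_{min}(\alpha,\varepsilon)\le\Lambda(\alpha,0,0).
\end{equation}
The two bounds meet as $\varepsilon\to0$. Indeed, $y(1)$ is continuous in $\varepsilon$ by Eq.~(\ref{eq:param}). Extend $y$ by a constant below $r_-$, so that $y'=-(m/\rho)\,y/(y-m)$ on $(0,1)$. There $m/\rho\le1$ converges pointwise, and $y-m$ is bounded away from zero uniformly for small $\varepsilon$. Gronwall's inequality gives the convergence of $y(r_-)$.

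\textbf{Theorem 3.} \textit{For passive memristive devices in the setting of Theorem 2, $Q_{min}(\alpha,\varepsilon)$ tends to the value in Eq.~(\ref{eq:closed}) as $\varepsilon\to0$. For a symmetric bit, the limiting Joule heat is}
\begin{equation}
\frac{e^{s}}{2s}\,\kT\approx1.5085\,\kT, \label{eq:main}
\end{equation}
\textit{where $s\approx0.61006$ solves $se^sE_1(s)=1/2$.}

For a four-level cell, Eq.~(\ref{eq:closed}) gives about $2.668$, against $\ln4\approx1.386$. For $M\to\infty$ levels, we use $h(s)=-\ln s-\gamma+o(1)$ as $s\to0$, where $\gamma$ is Euler's constant. Since $s_\alpha=1/[My(1)]$, this gives $y(1)=\ln M+\ln y(1)-\gamma+o(1)$, and therefore
\begin{equation}
\Lambda(1/M,0,0)=\ln M+\ln\ln M+1-\gamma+o(1). \label{eq:largeM}
\end{equation}

\subsubsection{Devices that return energy} \label{sec:2B2}

Integration of Eq.~(\ref{eq:ode}) splits the optimum into two parts:
\begin{equation}
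\Lambda(\alpha,\varepsilon,Y)=D+\int\limits_{r_-}^{r_+}\frac{m^2}{y-m}\,\frac{\dd\rho}{\rho}.
\end{equation}
The first part,
\begin{equation}
D=\int\limits_{r_-}^{r_+}m\,\frac{\dd\rho}{\rho}=(1-\varepsilon)\ln\frac{1-\varepsilon}{\alpha}+\varepsilon\ln\frac{\varepsilon}{1-\alpha},
\end{equation}
is Landauer's bound at finite error. To estimate the second, put $C=\int m^2\rho^{-1}\dd\rho$. Lemma 1 gives $Y\le y\le Y+\Lambda(\alpha,\varepsilon,0)$, and $0\le m<1$. Consequently,
\begin{equation}
\frac{C}{Y+\Lambda(\alpha,\varepsilon,0)}\le\Lambda(\alpha,\varepsilon,Y)-D\le\frac{C}{Y-1}, \label{eq:tradeoff}
\end{equation}
where the upper bound requires $Y>1$. For a symmetric bit at $\varepsilon=0$, we have $C=\ln2-1/2$, so
\begin{equation}
\Lambda(1/2,0,Y)=\ln2+\frac{\ln2-1/2}{Y}+O(Y^{-2}).
\end{equation}

Landauer's value is thus the infimum over all devices obeying Eq.~(\ref{eq:ldb}), but approaching it requires an unbounded amount of returned energy. In particular, the gap in Theorem 3 is caused by passivity and not by the Markov description.

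\section{Optimization under device constraints} \label{sec:3}

\subsection{Two-state devices} \label{sec:3A}

Binary cells are the simplest probabilistic memristors~\cite{Dowling}. Let $X=\{0,1\}$, $S=\{1\}$, and $\pi_0=\pi_1=1/2$, and write $p=p_0$. For $0<p\le1/2$, define $a_*(p)\ge0$ by
\begin{equation}
\frac{e^{a_*}}{1+a_*}=\frac{1-p}{p}=\frac{r_1}{r_0}. \label{eq:astar}
\end{equation}

Orient all state-changing channels from $0$ to $1$. The function $e^a(1+a_*-a)$ is maximal at $a=a_*$. Hence, for every real $a$,
\begin{equation}
(1+a_*)(r_0e^a-r_1)\le a\,r_0e^a .
\end{equation}
We multiply by $\kappa_c$ and sum over these channels. Channels $0\to0$ contribute nonnegatively to $w_0$, and passivity gives $w_1\ge0$. It follows that
\begin{equation}
-(1+a_*)\,\dot p\le p_0w_0+p_1w_1 .
\end{equation}
Integrating from the last time at which $p=1/2$, we obtain
\begin{equation}
Q\ge\int\limits_\varepsilon^{1/2}\left[1+a_*(p)\right]\dd p . \label{eq:two}
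\end{equation}

To approach this value, take a single switching channel with $q>0$ and $k^-(V)\propto(V_+)^2$. Add a conduction channel $1\to1$ with the same charge and with backward rate $k^-(V)/(e^{qV/\kT}-1)$, which is continuous at $V=0$. Then $w_1=0$ and $w_0\ge0$, so the device is passive. For a small $a_0>0$, apply the rising voltage
\begin{equation}
V(t)=\frac{\kT}{q}\max\{a_*(p(t)),\,a_0\}. \label{eq:ramp}
\end{equation}
This protocol is fixed in advance, because $p(t)$ is computed from the master equation.

With $a=qV/\kT\ge a_*$, we have $r_1/r_0\le e^a/(1+a)$. Thus $p$ decreases and reaches $\varepsilon$ in finite time. The heat per unit of transferred probability is $ar_0e^a/(r_0e^a-r_1)\le1+a$. Letting $a_0\to0$ proves the following.

\textbf{Theorem 4.} \textit{For symmetric passive two-state devices in the setting of Theorem 2, with error at most $\varepsilon\in(0,1/2)$, the infimum of $Q$ is the right-hand side of Eq.~(\ref{eq:two}). As $\varepsilon\to0$, it tends to}
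\begin{equation}
\frac12+\int\limits_0^\infty\frac{1+a}{1+a+e^a}\,\dd a\approx1.780 .
\end{equation}

The last expression follows by integrating the inverse function $p(a_*)$ from Eq.~(\ref{eq:astar}). A two-state device driven by the ramp~(\ref{eq:ramp}) therefore comes within about 18\% of the limit~(\ref{eq:main}). Closing the remaining gap requires additional internal states.

\subsection{Devices with a bounded resistance ratio} \label{sec:3B}

\subsubsection{Lower bound} \label{sec:3B1}

The devices constructed so far have states with no Joule losses during writing. Suppose now that a passive symmetric bit has resistance ratio at most $K\ge1$, in the sense that
\begin{equation}
w_x(V)\le Kw_{x'}(V)\quad\textnormal{for all }x,x',V. \label{eq:K}
\end{equation}
This holds, for example, if $R_{on}\le R_M\le R_{off}=KR_{on}$.

In Eq.~(\ref{eq:int}), choose $\theta=1/\rho$, so that $g=4/\rho$. By Eq.~(\ref{eq:K}), the weighted power $\sum_x\pi_xw_x$ is at most $K\sum_xp_xw_x$. Hence
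\begin{equation}
KQ\ge4\int\limits_{r_-}^{r_+}\frac{m}{\rho^2}\,\dd\rho=2\ln\frac{1}{4\varepsilon(1-\varepsilon)} . \label{eq:third}
\end{equation}

\subsubsection{A device of matching order} \label{sec:3B2}

Let $S=\{v\}$ with $\pi_v=1/2$. Outside $S$, take states $u_0,\dots,u_n$ with weights $2^{-i-2}$ for $i<n$ and $2^{-n-1}$ for $i=n$. Prescribe $r_{u_i}=\min\{1,e^{i-t}\}$ for $0\le t\le n$, with the lost probability going to $v$. For $k<t<k+1$, use the chain $u_0\to\dots\to u_k\to v$, with $a=3$ on every link.

The states $u_i$ in the chain satisfy $\dot p_{u_i}=-p_{u_i}$ and $p_{u_{i-1}}=(2/e)p_{u_i}$. The net flux through the link leaving $u_i$ is therefore at most $p_{u_i}/(1-2/e)$. Every link has $L\le1+\ln2$. By Eq.~(\ref{eq:link}),
\begin{equation}
w_{u_i}\le\frac{3}{(1-2/e)(1-2/e^2)}<16,\qquad w_v\le0,
\end{equation}
and states outside the chain have $w=0$.

The time integral of $\sum_{i\le k}p_{u_i}$ is the total transferred probability, which is below $1/2$. Thus $W_+<8$. The final error is at most
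\begin{equation*}
2^{-n-1}\left(1+\frac1{e-2}\right)<2^{1-n}.
\end{equation*}
These inequalities are strict, so $w_x<16$, $W_+<8$, and the error bound remain valid for a device supplied by Lemma 2(a).

Put $w^*(V)=\max_x(w_x)_+$, and use Lemma 2(b) to raise each $w_x$ to $\max\{w_x,w^*/K\}$. The new device is passive, satisfies Eq.~(\ref{eq:K}), and has $Q\le8+16n/K$. We take $n=\lceil\log_2(1/\varepsilon)\rceil+1$ and combine this with Eq.~(\ref{eq:third}) and Theorem 2.

\textbf{Theorem 5.} \textit{In the setting of Theorem 2, let $Q_K(\varepsilon)$ be the infimum of $Q$ over passive symmetric bits with resistance ratio at most $K\ge1$ and error at most $\varepsilon\in(0,1/4]$. Then}
\begin{align}
Q_K(\varepsilon)&\ge\max\left\{\Lambda(\tfrac12,\varepsilon,0),\ \frac2K\ln\frac1{4\varepsilon(1-\varepsilon)}\right\},\\
Q_K(\varepsilon)&\le8+\frac{16}{K}\log_2\frac4\varepsilon .
\end{align}
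\textit{In particular, $Q_K(\varepsilon)$ lies between two positive absolute multiples of $1+K^{-1}\ln(1/\varepsilon)$.}

The last statement uses $\Lambda\ge D$, where $D$ is bounded away from zero for $\varepsilon\le1/4$. At any fixed resistance ratio, the Joule heat diverges as the error tends to zero. For example, $K=10$ and $\varepsilon=10^{-15}$ require more than $6.6\,\kT$.

\section{Discussion}

The gap above Landauer's value has a simple interpretation. In a nearly reversible write, the device jumps back and forth many times. Some states draw energy from the source and others return almost all of it. Ohm's law with a positive memristance forbids states of the second kind. In the optimal cascade, the energy returned by backward jumps from a state offsets the energy drawn by forward jumps from that same state. Eq.~(\ref{eq:ode}) describes the best possible cancellation.

Several assumptions limit the scope of the results. The voltage is prescribed, so write--verify schemes with an external controller are not covered. The stored value is unknown, whereas~\cite{SP} considers switching between known states. If the logical values have unequal equilibrium weights, our lower bounds for passive devices apply to the $\pi$-weighted average over stored values, and hence to the most expensive one. The environment has a single temperature, and charge moves only through the channels, so currents proportional to $\dot V$ are excluded. The state space is finite, although the lower bounds in Theorems 2 and 5 are uniform in its size. As in~\cite{SP}, Joule heat means the electrical energy absorbed. It differs from the heat released to the environment by any change in internal energy.

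Passivity is required in every state of the Markov description. Cells with an internal electromotive force, such as those showing the nanobattery effect~\cite{Valov}, need not satisfy it. When they obey Eq.~(\ref{eq:ldb}), Theorem 2 with $Y>0$ limits the benefit that they can obtain.

The cascade shows that no stronger bound follows from local detailed balance and passivity. It has many states and finely tuned rates, and we do not claim that an existing material realizes it. Present devices operate many orders of magnitude above these bounds. The exact optimum at a finite resistance ratio remains open, as Theorem 5 determines only its order.

The results also apply to arrays. If noninteracting cells each see a prescribed voltage, as in a crossbar with ideal wires and all lines driven, the lower bounds add over the cells being overwritten. In contrast, Eq.~(\ref{eq:largeM}) shows that the optimal cost per bit in a single cell with $2^n$ levels tends to $\kT\ln2$ as $n\to\infty$.

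\section{Conclusion}

For finite-state devices with local detailed balance, driven without feedback from the equilibrium distribution, we have determined the least energy needed for writing when the device and the protocol are optimized together. For a symmetric bit in a passive memristive device, the least Joule heat at vanishing error is about $1.5085\,\kT$, or $6.25\times10^{-21}$~J at 300~K. Neither slower driving nor additional internal states can reduce it. Within this model, a binary cell can go below that value only if some of its states return energy to the source.

\end{document}
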